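# On the Price of Linear Programming in Attention-Limited Control: Sharp Bounds for ∞-Norm Certificates with a Linear Auxiliary Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donkers, Tabuada and Heemels reduce minimum attention and anytime attention control to linear programs. They use an extended control Lyapunov function (eCLF) $\|Px\|_\infty$, whose validity is certified by a linear auxiliary gain. We determine how much attention this costs when $P$ has only $m$ rows. We construct single-input plants of order $N$ for which every such eCLF that covers two interexecution times $\tau\le1$ and $2\tau$ has $m\ge\exp(Ne^{-C/\tau})$, whatever the auxiliary gain, convergence rate and overshoot. These plants lie in a spectrally normalised class of controllable single-input plants, all of which have a quadratic eCLF for all interexecution times up to $1/24$. Conversely, every plant in the class has an $\infty$-norm-based eCLF with $O(N^8/\hbar_1)$ rows for the times between $\hbar_1$ and $1/(C\log N)$. For a fixed number $L\ge2$ of equally spaced times, the longest certifiable interval is therefore of order $1/\log N$ in the worst case, for every row budget from a fixed polynomial to $\exp(N^{1-\gamma})$, with $\gamma\in(0,1)$ fixed. The lower bound does not cover eCLFs that are valid only under nonlinear feedback.

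## 1 Introduction

A controller that shares a processor or a network should be executed as rarely as possible. Minimum attention control (MAC) lets the controller choose long interexecution times, while anytime attention control (AAC) copes with times chosen by a scheduler [2, 3]. For linear plants, [1] treats both problems with an extended control Lyapunov function (eCLF). This function has to lie below a decaying bound at several times $\hbar_1<\dots<\hbar_L$ while one input value is held. For $V(x)=\|Px\|_\infty$, where $P$ has $m$ rows, the requirement amounts to $2mL$ linear constraints on the input. Their feasibility is guaranteed in [1, Section 4] by showing that an auxiliary law $u=Kx$ satisfies them.

The resulting linear programs (LPs) are only useful if $m$ is moderate. We ask how far the guaranteed interexecution times can be improved by choosing $P$ and $K$ as well as possible for a given $m$.

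For a normalised class of single-input plants of order $N$, the answer has three parts. A quadratic eCLF always certifies intervals of constant length, and so does a small ordinary $\infty$-norm-based control Lyapunov function (CLF), which has $L=1$. Adding the midpoint of the interval as a second time can force $e^{\Omega(N)}$ rows, for every $K$. Finally, polynomially many rows again suffice once the attention is raised by a factor of order $\log N$, and in the worst case this factor is necessary.

The closest earlier lower bound that we know is due to Ahmadi and Jungers [4]. They show that stable switched systems of fixed dimension can require polytopic Lyapunov functions with arbitrarily many facets. Their matrices are given, and their explicit families approach the stability boundary. Here the feedback gain is free, the bound is exponential in the dimension, and it survives shortening the intervals by any constant factor. Hardness results for finding or verifying polyhedral certificates [5, 6] concern computation rather than size; see [7] for a survey of polyhedral methods.

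Several ingredients are borrowed. Our quadratic benchmark is an application of the small-gain view of sampling [8, 9], and our polyhedral construction uses its $L^1$ counterpart. The weights in Lemma 3.1 are suggested by Shearer's measure on a path [10]. Lemma 3.4 combines two known ideas: testing a power series with prescribed zeros against power sums [11], and Carleman's method of recovering an analytic function from an arc, whose exponential cost also appears in [12]. Lemma 3.3 uses the standard technique of extracting first-order terms with random signs.

Section 2 formulates the problem. Section 3 presents the lower bound and Section 4 the constructions. Section 5 combines them, and Section 6 concludes. The proofs are collected in Appendix A.

### 1.1 Nomenclature

The letter $C$ denotes a positive absolute constant that may change between occurrences, while $C_0,C_1,C_2$ are fixed absolute constants. Logarithms are natural, $t_+:=\max\{t,0\}$, and $\mathrm i$ is the imaginary unit. The *symbol* of a summable sequence $a$ is $\hat a(\theta):=\sum_ka_ke^{\mathrm ik\theta}$. *Random signs* are independent and uniform on $\{-1,1\}$.

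## 2 Problem Formulation

Consider the plant
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^N,\quad u\in\mathbb R,\quad N\ge2.\tag{1}$$
Holding the input $u=Kx(0)$ gives $x(h)=\Phi_K(h)x(0)$, where
$$\Phi_K(h):=e^{Ah}+\int_0^he^{At}\,dt\,BK.$$

**Definition 2.1.** Let $\mathcal H=\{\hbar_1,\dots,\hbar_L\}$ with $0<\hbar_1<\dots<\hbar_L$, and let $\alpha\ge0$. A norm $V$ is a *linearly certified eCLF* for $\mathcal H$ with rate $\alpha$ if there is a $K\in\mathbb R^{1\times N}$ such that
$$V(\Phi_K(h)x)\le e^{-\alpha h}V(x)\qquad\text{for all }x\in\mathbb R^N,\ h\in\mathcal H.\tag{2}$$
It *has $m$ rows* if $V(x)=\|Px\|_\infty$ with $P\in\mathbb R^{m\times N}$ of rank $N$. It is *quadratic* if $V(x)^2=x^\top Xx$ with $X\succ0$.

For $\alpha>0$, this is an eCLF in the sense of [1, Definition 3.3], with control gain bound $\|K\|$. The eCLFs obtained in [1, Section 4] are all of this kind. We do not restrict $\|K\|$, the conditioning of $P$, or the way in which $P$ and $K$ are found.

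To compare interexecution times, we have to fix a time scale. Let $\mathcal P_N$ be the class of controllable plants (1) whose eigenvalues satisfy
$$\max_j|\lambda_j|\le3,\qquad\sum_j(\operatorname{Re}\lambda_j)_+\le1.$$
Every controllable single-input plant belongs to this class after a rescaling of time.

**Problem.** *How large can $\hbar_L$ be made, for all plants in $\mathcal P_N$, by a linearly certified eCLF with at most $m$ rows?*

## 3 Bounding the Number of Rows from Below

For $N=6n$, let $\Sigma_N$ consist of $3n$ slightly unstable oscillators with a common input:
$$\dot x^{(j)}=\begin{bmatrix}1/N&\omega_j\\-\omega_j&1/N\end{bmatrix}x^{(j)}+\frac1{\sqrt n}\begin{bmatrix}0\\1\end{bmatrix}u,\qquad\omega_j=\sqrt{j/n},\quad n<j\le4n.\tag{3}$$
The eigenvalues are distinct and every mode is excited, so $\Sigma_N\in\mathcal P_N$.

The frequencies follow the dispersion law of deep-water waves, so a short pulse returns as a long, weak echo. We will show that linear feedback can attenuate this echo only by a factor $e^{-C/\tau}$, and that what remains of it forces many rows.

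### 3.1 Reduction to Rank-One Perturbations

Passing from two intervals $\tau$ to one interval $2\tau$ skips an execution. Two consecutive executions cannot both be skipped, but the following lemma removes this restriction for fractional skips.

**Lemma 3.1.** *Suppose that (1) has a linearly certified eCLF with $m$ rows and auxiliary gain $K$ for a set containing $\tau$ and $2\tau$. Put $U:=\Phi_K(\tau)$, $b_0:=\int_0^\tau e^{At}dt\,B$, $q_0:=K(I-U)$ and*
$$M:=\begin{bmatrix}0&I\\b_0q_0/8&U\end{bmatrix},\qquad b:=\begin{bmatrix}0\\b_0\end{bmatrix},\qquad q:=\begin{bmatrix}q_0/8&0\end{bmatrix}.$$
*Then some norm on $\mathbb R^{2N}$ with $2m$ rows is nonincreasing under $M+\delta bq$ for all $\delta\in[-1,1]$.*

### 3.2 Long Echoes Require Many Rows

**Definition 3.2.** Let $T\in\mathbb N$ and $\eta>0$. A real sequence $g$ has an *echo of length $T$ and strength $\eta$* if there is a real sequence $a$, supported in $\{T,\dots,5T-1\}$, with
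$$\sup_\theta|\hat a(\theta)|\le1,\qquad\max_j|a_j|\le T^{-1/2},\qquad\sum_ja_jg_j\ge\eta.$$

The next lemma holds for any real square matrix $M$, column $b$ and row $q$.

**Lemma 3.3.** *Let a norm with $\hat m$ rows be nonincreasing under $M+\delta bq$ for all $\delta\in[-1,1]$, and let $g_j:=qM^jb$ for $j\ge0$. Then:*

1. *$\sum_jg_j^2\le1$;*
2. *if $g$ has an echo of length $T$ and strength $\eta$, then $\log(2\hat m)\ge10^{-6}\eta^6T$.*

### 3.3 No Auxiliary Gain Removes the Echo

**Lemma 3.4.** *There is a constant $C_0$ with the following property. Let $0<\tau\le1$ and $N\ge e^{C_0/\tau}$, and let the hypothesis of Lemma 3.1 hold for $\Sigma_N$. Then $g_j=qM^jb$ has an echo of some length $T\ge N$ and of strength $e^{-C_0/\tau}$.*

These lemmas yield the main lower bound.

**Theorem 3.5.** *There is a constant $C_1$ with the following property. Let $0<\tau\le1$ and $\{\tau,2\tau\}\subseteq\mathcal H$. If $\Sigma_N$ has a linearly certified eCLF for $\mathcal H$ with $m$ rows and any rate $\alpha\ge0$, then*
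$$m\ge\exp\big(Ne^{-C_1/\tau}\big).\tag{4}$$

## 4 Obtaining eCLFs with Few Rows

We first give benchmarks, obtained by standard arguments. They show that the obstruction in (4) disappears if we give up either the polyhedral shape or the second time.

**Theorem 4.1.** *For every plant in $\mathcal P_N$ and every finite $\mathcal H\subset(0,1/24]$, there are linearly certified eCLFs of the following kinds:*

1. *a quadratic one with rate $1/N$, which does not depend on $\mathcal H$;*
2. *if $\mathcal H=\{h\}$, one with rate $1/(2N)$ and $N\lceil N\log N/h\rceil$ rows;*
3. *one with rate $1/(2N)$ and at most $(12N/\hbar_1)^N$ rows.*

To match (4), we need a gain that suppresses all echoes. It is obtained by moving about $\log N$ eigenvalues well into the left half-plane.

**Lemma 4.2.** *For every plant in $\mathcal P_N$, there are $\sigma\in[1/N,2/N]$ and $K$ such that the eigenvalues of $F:=A+BK$ have real parts below $-\sigma$, their moduli sum to at most $CN$, and*
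$$|KB|+\int_0^\infty e^{\sigma t}|KFe^{Ft}B|\,dt\le C\log N.$$

**Theorem 4.3.** *There is a constant $C_2$ such that every plant in $\mathcal P_N$ has, for every $\mathcal H$ with $\hbar_L\le1/(C_2\log N)$, a linearly certified eCLF with rate $1/(4N)$ and at most $C_2N^8/\hbar_1$ rows.*

These constructions do not estimate the overshoot. No uniform estimate is possible, since $\mathcal P_N$ contains plants that are arbitrarily close to being unstabilisable.

## 5 Consequences for the MAC and the AAC Problem

As an illustration, consider $\Sigma_N$. For $\mathcal H=\{1/24\}$, a linearly certified eCLF with $O(N^2\log N)$ rows exists. For $\mathcal H=\{1/48,1/24\}$, the least number of rows lies between $e^{N/C}$ and $e^{CN\log N}$, although a quadratic eCLF is available.

More generally, for each plant take the supremum of all $h\in(0,1]$ for which $\{h/L,2h/L,\dots,h\}$ admits a linearly certified eCLF with a positive rate and at most $m$ rows. Let $h^\star(N,m,L)$ be the infimum of this quantity over $\mathcal P_N$.

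**Theorem 5.1.** *Let $N$ be a multiple of $6$, $L\ge2$ and $0<\gamma<1$. If $C_2^2LN^9\le m\le\exp(N^{1-\gamma})$, then*
$$\frac1{C_2\log N}\le h^\star(N,m,L)\le\frac{3C_1}{\gamma\log N}.$$

Thus, in the worst case, raising the row budget from a polynomial to $\exp(N^{0.99})$ gains only a constant factor. A quadratic eCLF gains a factor of order at least $\log N$.

**Remark 5.2.** The AAC guarantee of [1, Theorem 4.4] requires $\hbar_L<h_{\max}$, where $h_{\max}$ is defined in [1, Lemma 4.2] so that (2) holds for all $h<h_{\max}$. For $\Sigma_N$ and $m<e^N$, Theorem 3.5 gives
$$\min\{2,h_{\max}\}\le\frac{2C_1}{\log(N/\log m)}.$$
No choice of $P$ and $K$, and no sharper estimate of the range on which (2) holds, avoids this bound.

For MAC to be well defined, an ordinary CLF is enough. There, (4) limits any proof by an auxiliary gain that the law reaches a later time of a uniform grid at every state. It also limits the actual worst-case interval of the self-triggered law in [1, Section 6.1] on such grids, because that law applies $u=Kx$.

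## 6 Conclusion

For normalised single-input plants and uniform grids with at least two times, linearly certified $\infty$-norm-based eCLFs of polynomial size certify intervals of order exactly $1/\log N$ in the worst case. Intervals of constant length can require exponentially many rows, although quadratic eCLFs always attain them. We have not proved a lower bound for eCLFs whose feasible inputs admit no linear selection. Whether such functions can avoid the logarithmic loss remains open.

## Appendix A: Proofs of Theorems and Lemmas

**Proof of Lemma 3.1.** Since $U=e^{A\tau}+b_0K$, we have
$$\Phi_K(2\tau)=e^{A\tau}U+b_0K=U^2+b_0q_0.$$
Hence $M+\delta bq$ maps $(x^-,x)$ to $(x,x^+)$, where
$$x^+=Ux+t\,(\Phi_K(2\tau)-U^2)x^-,\qquad t:=(1+\delta)/8\in[0,1/4].$$
The function $\hat V(x^-,x):=\max\{V(x^-),V(2x-Ux^-)\}$ is a norm with $2m$ rows. Moreover,
$$x=\tfrac12(2x-Ux^-)+\tfrac12Ux^-,$$
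$$2x^+-Ux=\tfrac12U(2x-Ux^-)+(\tfrac12-2t)U^2x^-+2t\,\Phi_K(2\tau)x^-.$$
Both right-hand sides are convex combinations, and neither $U$ nor $\Phi_K(2\tau)$ increases $V$. Therefore $\hat V(x,x^+)\le\hat V(x^-,x)$. $\square$

**Proof of Lemma 3.3.** Denote the norm by $\hat V$, and let $\delta_0,\delta_1,\dots$ be random signs.

*Part 1.* Put $z_0=b$, $z_{k+1}=(M+\delta_kbq)z_k$ and $y_k=qz_k$. Then
$$y_k=g_k+\sum_{j<k}g_{k-1-j}\delta_jy_j.$$
The terms are orthogonal, so the bounded sequence $s_k:=\mathbb Ey_k^2$ satisfies $s_k=g_k^2+\sum_{j<k}g_{k-1-j}^2s_j$. For $0<t<1$, the convergent series $\mathcal S=\sum s_kt^k$ and $\mathcal G=\sum g_k^2t^k$ thus obey $\mathcal S(1-t\mathcal G)=\mathcal G$. This forces $t\mathcal G<1$. Now let $t\uparrow1$.

*Part 2.* Let $D$ be the set of rows $p$ with $|pz|\le\hat V(z)$ for all $z$. Let $\rho_1$ and $\rho_2$ be the maxima over $p\in D$ of the $1$-norm and the $2$-norm of $(pM^ib)_{0\le i<T}$. They are positive, since $b\ne0$. As $DM\subseteq D$, the corresponding norms over $0\le i<5T$ are at most $5\rho_1$ and $\sqrt5\rho_2$. We will bound $\rho_1/\rho_2$ from both sides.

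Below, $0\le k<T$ and $0\le i<5T$. For deterministic coefficients $t_{ki}$, put
$$\xi_i:=\sum_k\delta_kt_{ki},\qquad z:=\sum_i\xi_iM^ib,\qquad\Pi:=(M+\delta_{T-1}bq)\cdots(M+\delta_0bq).$$
Independence gives $\mathbb E[\delta_k\Pi]=M^{T-1-k}bqM^k$. For $p\in D$ and $r_k:=pM^{T-1-k}b$, it follows that
$$\sum_{k,i}r_kt_{ki}g_{k+i}=\mathbb E[p\Pi z]\le\mathbb E\hat V(z).\tag{5}$$

First let $p$ attain $\rho_1$, and take $t_{ki}=\operatorname{sign}(r_k)a_{k+i}$. For every $k$, the indices $k+i$ cover the support of $a$, so the left-hand side of (5) is at least $\eta\rho_1$. The Hankel matrix $(a_{k+i})$ has spectral norm at most $\sup|\hat a|\le1$. Each row of $\hat V$, applied to $z$, is therefore a weighted sum of random signs with variance at most $5\rho_2^2$. The expected maximum of $2\hat m$ such sums, each of variance at most $v$, is at most $\sqrt{2v\log(2\hat m)}$. Hence
$$\eta\rho_1\le\rho_2\sqrt{10\log(2\hat m)}.\tag{6}$$

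Next let $p$ attain $\rho_2$. Put $R_i:=(\sum_kr_k^2g_{k+i}^2)^{1/2}$ and $t_{ki}=r_kg_{k+i}/R_i$, with $t_{ki}=0$ if $R_i=0$. By the Cauchy–Schwarz inequality, the left-hand side of (5) is
$$\sum_iR_i\ge\frac1{\rho_2}\sum_{k,i}r_k^2|g_{k+i}|\ge\rho_2\sum_{j=T}^{5T-1}|g_j|\ge\rho_2\eta\sqrt T.$$
Each $\xi_i$ has variance at most $1$, so $\mathbb E\xi_i^4\le3$. Splitting $z$ according to whether $|\xi_i|$ exceeds a threshold $\vartheta$ gives
$$\mathbb E\hat V(z)\le5\rho_1\vartheta+\sqrt5\rho_2\Big(\sum_i\frac{\mathbb E\xi_i^4}{\v􏰀artheta^2}\Big)^{1/2}\le5\rho_1\vartheta+\frac{9\rho_2\sqrt T}{\vartheta}.$$
With $\vartheta=18/\eta$, we obtain $\rho_1\ge\rho_2\eta^2\sqrt T/180$. Together with (6), this gives $\log(2\hat m)\ge\eta^6T/324000$. $\square$

**Proof of Lemma 3.4.**

*Step 1: interpolation conditions.* Write $M^jb=(x_j,x_{j+1})$. This sequence is bounded by Lemma 3.1, and $x_0=0$, $g_j=q_0x_j/8$ and $g_0=0$. With the convention $g_{-1}:=1$, we have for $k\ge0$
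$$x_{k+1}=Ux_k+b_0g_{k-1}=e^{A\tau}x_k+b_0u_k,\qquad u_k:=Kx_k+g_{k-1}.$$

Let $\ell A=\lambda\ell$ with $\ell\ne0$. Then $\ell b_0=\ell B(e^{\lambda\tau}-1)/\lambda\ne0$, and
$$e^{-\lambda\tau k}\ell x_{k+1}=\ell b_0\sum_{j\le k}u_je^{-\lambda\tau j}.$$
Since $\operatorname{Re}\lambda>0$, the left-hand side tends to zero. Thus $\sum_ku_ke^{-\lambda\tau k}=0$. The same identity holds for the increments $u_k-u_{k-1}$, where $u_{-1}:=0$.

Put $\kappa:=Kb_0-1$. From $K(x_k-x_{k-1})=-8g_{k-1}+Kb_0g_{k-2}$, we find
$$u_0=1,\qquad u_1-u_0=\kappa,\qquad u_k-u_{k-1}=-7g_{k-1}+\kappa g_{k-2}\quad(k\ge2).$$
Let $w_k:=(u_k-u_{k-1})/\max\{1,|\kappa|\}$. Then $\max\{|w_0|,|w_1|\}=1$, and
$$w_k=\beta_1g_{k-1}+\beta_2g_{k-2}\quad(k\ge2),\qquad|\beta_1|+|\beta_2|\le8.\tag{7}$$
By Lemma 3.3(1), $\|w\|_2\le9$. The function
$$G(\zeta):=\sum_{k\ge0}v_k\zeta^k,\qquad v_k:=w_ke^{-\tau k/N},$$
is analytic on a neighbourhood of the closed unit disc, and $G(e^{\mathrm i\tau\omega_j})=0$ for $n<j\le4n$.

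*Step 2: $G$ is not negligible on the frequency band.* Choose $\zeta_0=\pm1/20$ so that $v_0v_1\zeta_0\ge0$. Since $\max\{|v_0|,|v_1|\}>0.8$ and $\|v\|_2\le9$, we have $|G(\zeta_0)|\ge0.04-0.023>0.01$.

Fix a smooth $\varphi\ge0$ with integral $1$ and support in $[5/4,7/4]$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ with support in $(1,2)$ that equals $1$ on $[5/4,7/4]$. Define
$$\Psi(\zeta):=10\int\frac{e^{\mathrm i\tau\omega}+\zeta}{e^{\mathrm i\tau\omega}-\zeta}\varphi(\omega)\,d\omega=10+20\sum_{k\ge1}\zeta^k\int\varphi(\omega)e^{-\mathrm ik\tau\omega}d\omega.$$
The Fourier transform of $\varphi$ decays rapidly. Hence $\Psi$ extends smoothly to the unit circle, and $|\partial_\theta^j\Psi(e^{\mathrm i\theta})|\le C\tau^{-j-1}$ for $0\le j\le3$. Its real part is a Poisson integral, so
$$\operatorname{Re}\Psi(\zeta_0)\ge10\cdot\tfrac{19}{21}>9,\qquad\operatorname{Re}\Psi(e^{\mathrm i\theta})=\frac{20\pi}\tau\varphi(\theta/\tau)\quad(0\le\theta<2\pi).$$

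Cauchy's formula gives
$$G(\zeta_0)e^{\Psi(\zeta_0)}=\frac1{2\pi}\int_0^{2\pi}\frac{G(e^{\mathrm i\theta})e^{\Psi(e^{\mathrm i\theta})}}{1-\zeta_0e^{-\mathrm i\theta}}\,d\theta.$$
The left-hand side has modulus above $80$. Split the integrand using $\chi(\theta/\tau)$ and $1-\chi(\theta/\tau)$. In the second part $|e^\Psi|=1$, so this part contributes at most $9\cdot20/19<10$. Consequently,
$$\Big|\int G(e^{\mathrm i\tau\omega})f(\omega)\,d\omega\Big|\ge2,\qquad f(\omega):=\frac{\tau\chi(\omega)e^{\Psi(e^{\mathrm i\tau\omega})}}{2\pi(1-\zeta_0e^{-\mathrm i\tau\omega})}.\tag{8}$$
The function $f$ and its first three derivatives are bounded by $E:=e^{C/\tau}$.

*Step 3: Poisson summation.* As a function of $y=n\omega^2$, the expression $G(e^{\mathrm i\tau\omega})f(\omega)/(2n\omega)$ is smooth, has support in $(n,4n)$, and vanishes at every integer. Poisson summation gives
$$\sum_{\nu\in\mathbb Z}\sum_{k\ge0}v_kI_{\nu k}=0,\qquad I_{\nu k}:=\int f(\omega)e^{\mathrm i(\tau k\omega-2\pi\nu n\omega^2)}d\omega.\tag{9}$$
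By (8), the term $\nu=0$ has modulus at least $2$.

For $\nu\ge1$, let $J_\nu:=\{k\in\mathbb Z:10\nu n\le\tau k\le30\nu n\}$. Suppose that $\nu\ge1$ and $k\in\mathbb Z\setminus J_\nu$, or that $\nu\le-1$ and $k\ge0$. On $[1,2]$, the derivative $\tau k-4\pi\nu n\omega$ of the phase then has modulus at least $(\tau|k|+|\nu|n)/C$. The second derivative is constant, of modulus $4\pi|\nu|n$. Three integrations by parts yield
$$|I_{\nu k}|\le CE(\tau|k|+|\nu|n)^{-3}.$$
For each $\nu\neq0$, these bounds sum over $k$ to at most $CE/(\tau\nu^2n^2)$. As $|v_k|\le9$, the corresponding terms contribute at most $CE/(\tau n^2)$ to (9). This is at most $1$ when $C_0$ is large enough. Therefore
$$\sum_{\nu\ge1}\Big|\sum_{k\in J_\nu}v_kI_{\nu k}\Big|\ge1.$$
Since $\sum_{\nu\ge1}e^{-\nu}<1$, there is a $\nu\ge1$ for which
$$\Big|\sum_ka'_kw_k\Big|\ge e^{-\nu},\qquad a'_k:=e^{-\tau k/N}I_{\nu k}\mathbf 1_{J_\nu}(k).\tag{10}$$

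*Step 4: normalisation.* Let $k_0:=\min J_\nu$, so that $e^{-\tau k_0/N}\le e^{-\nu}$. Van der Corput's estimate [13, Chapter VIII] states that $|\int fe^{\mathrm i\psi}|\le C\mu^{-1/2}\|f'\|_{L^1}$, if $f$ is smooth and supported in an interval on which the real phase satisfies $|\psi''|\ge\mu$. It gives
$$|a'_k|\le CEe^{-\nu}(\nu n)^{-1/2}.$$

By the substitution $\theta=\tau\omega\in(0,2\pi)$, the sequence $(I_{\nu k})_{k\in\mathbb Z}$ has a symbol bounded by $2\pi E/\tau$. By Step 3, restricting it to $J_\nu$ changes the symbol by at most $CE/\tau$. On $J_\nu$, we have $e^{-\tau k/N}=e^{-\tau k_0/N}e^{-\tau|k-k_0|/N}$. Multiplication by the last factor convolves the symbol with a modulated Poisson kernel of norm one. Hence
$$\sup|\widehat{a'}|\le CEe^{-\nu}/\tau.$$

Put $T:=\lceil6\nu n/\tau\rceil$. Then $N\le T\le7\nu n/\tau$ and $J_\nu\subseteq[T+2,5T]$. Divide $a'$ by a sufficiently large absolute multiple of $Ee^{-\nu}/\tau$. Its symbol is then bounded by $1$ and its entries by $T^{-1/2}$. By (10), its pairing with $w$ has modulus at least $\tau/(CE)$.

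By (7), a shift of this sequence to the left by one or two places has a pairing with $g$ that is at least one eighth as large. The shifted sequence is supported in $\{T,\dots,5T-1\}$. Taking its real or imaginary part, with a suitable sign, preserves both upper bounds and loses at most a factor $2$. The resulting strength is at least $e^{-C_0/\tau}$ for large $C_0$. $\square$

**Proof of Theorem 3.5.** Note that $m\ge N\ge6$. If $N\ge e^{C_0/\tau}$, Lemmas 3.1, 3.3 and 3.4 give
$$2\log m\ge\log(4m)\ge10^{-6}e^{-6C_0/\tau}N.$$
Otherwise, $\log m\ge1\ge Ne^{-C_0/\tau}$. Since $\tau\le1$, the numerical factors can be absorbed into $C_1$. $\square$

**Proof of Theorem 4.1.** The following notation is also used in the next two proofs. For a gain $K$, let $F=A+BK$ and
$$S(s):=\frac{\det(sI-A)}{\det(sI-F)}=1+K(sI-F)^{-1}B.$$
While the input is held, the error $\varepsilon(t):=Kx(0)-Kx(t)$ satisfies
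$$\dot x=Fx+B\varepsilon,\qquad-\dot\varepsilon=KFx+KB\varepsilon,\qquad\varepsilon(0)=0.\tag{11}$$
The transfer function from $\varepsilon$ to $KFx+KB\varepsilon$ is $s(S(s)-1)$.

Choose $\sigma\in[1/N,2/N]$ such that $|\operatorname{Re}\lambda_j+\sigma|\ge1/(4N^2)$ for all $j$. This is possible because the excluded values have measure at most $1/(2N)$. Let $\Lambda$ be the line $\operatorname{Re}s=-\sigma$. Let $\lambda_j^*$ be the mirror image of $\lambda_j$ in $\Lambda$ if $\lambda_j$ lies to the right of $\Lambda$, and let $\lambda_j^*=\lambda_j$ otherwise. Then
$$|\lambda_j^*|\le5,\qquad\sum_j|\lambda_j-\lambda_j^*|\le6.\tag{12}$$

*Part 1.* By controllability, choose $K$ so that $F$ has the eigenvalues $\lambda_j^*$. Then $|S|=1$ on $\Lambda$. For $|s|\ge10$, (12) gives $|S(s)-1|\le e^{12/|s|}-1$. Hence
$$\sup_\Lambda|s(S-1)|\le\max\{20,\,10(e^{1.2}-1)\}<24.$$
As $F+\sigma I$ is Hurwitz, the strict bounded real lemma [14] provides an $X\succ0$ such that
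$$2x^\top X((F+\sigma I)x+B\varepsilon)\le24^2\varepsilon^2-(KFx+KB\varepsilon)^2$$
for all $x$ and $\varepsilon$. Along (11), we have $\int_0^h\varepsilon^2\le\frac{h^2}2\int_0^h\dot\varepsilon^2$. For $h\le1/24$, also $e^{2\sigma h}\le2$. Therefore
$$\big[e^{2\sigma t}x^\top Xx\big]_0^h\le(24^2h^2-1)\int_0^h\dot\varepsilon^2\,dt\le0.$$

*Part 2.* Let $k_1:=\lceil N\log N/h\rceil$ and
$$V(x):=\max_{0\le k<k_1}e^{kh/(2N)}\|X^{1/2}\Phi_K(h)^kx\|_\infty.$$
By Part 1, the term with $k=k_1$ would be at most $\sqrt Ne^{-k_1h/(2N)}\le1$ times the term with $k=0$. This gives (2).

*Part 3.* Let $\Delta:=\hbar_1/(4N)$. Take the rows $p^\top X^{1/2}$, where $p$ ranges over a $\Delta$-net of the unit sphere with at most $(3/\Delta)^N$ points. The resulting norm lies between $1-\Delta$ and $1$ times the quadratic one. Since $(1-\Delta)^{-1}\le e^{\hbar_1/(2N)}$, (2) follows. $\square$

**Proof of Lemma 4.2.** Collect real eigenvalues and conjugate pairs of $A$ in an index set $J$, until $r:=|J|\ge3\log_2N$ or all eigenvalues are used. Then $r\le C\log N$. Choose $K$ so that $F$ has the eigenvalues $\lambda_j^*$ for $j\notin J$, the eigenvalue $-40$ taken $r-1$ times, and $-40r$. The spectral claims follow, as does $|KB|=|\operatorname{tr}F-\operatorname{tr}A|\le Cr$. Moreover,
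$$S(s)=S_1(s)\frac{s+40}{s+40r},\qquad S_1(s):=\prod_{j\notin J}\frac{s-\lambda_j}{s-\lambda_j^*}\prod_{j\in J}\frac{s-\lambda_j}{s+40}.$$

Let $s=-\sigma+\mathrm i\omega\in\Lambda$. Each factor of the first product has modulus one, and
$$|s-\lambda_j||s-\bar\lambda_j|\le\omega^2+|\lambda_j+\sigma|^2\le|s+40|^2.$$
Hence $|S|\le|S_1|\le1$ on $\Lambda$.

For $s\in\Lambda$ with $|s|\le10$, the second product is bounded by $2^{-r}$ and its derivative by $r2^{-r}$. The first product is either empty or has derivative at most
$$\sum_j\frac2{|\operatorname{Re}\lambda_j+\sigma|}\le8N^3\le8\cdot2^r.$$
Thus $|S_1'|\le C$ there. For $s\in\Lambda$ with $|s|\ge10$, logarithmic differentiation and (12) give $|S_1'|\le Cr/|s|^2$. On $\Lambda$, the factor $(s+40)/(s+40r)$ is bounded by $C(1+|s|)/r$ and its derivative by $C/r$. It follows that $|sS'|\le C$ for $s\in\Lambda$ with $|s|\le160r$.

The Laplace transform of $KFe^{Ft}B$ is $Y(s):=s(S(s)-1)-KB$. We have shown that $|Y|\le Cr$ and $|Y'|\le C$ on this part of $\Lambda$.

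The eigenvalues of $F$ have modulus at most $40r$, and their total displacement from those of $A$ is at most $Cr$. Hence $S$ is analytic and bounded by $C$ on $|s|\ge80r$. Its Laurent series begins with $1+KB/s$, so Cauchy's estimates give
$$|Y|\le Cr^2/|s|,\qquad|Y'|\le Cr^2/|s|^2\qquad(|s|\ge160r).$$

By Plancherel's theorem, $y(t):=e^{\sigma t}KFe^{Ft}B$ satisfies $\|y\|_{L^2}^2\le Cr^3$ and $\|ty\|_{L^2}^2\le Cr$. Splitting the integral at $t=1/r$ gives
$$\|y\|_{L^1}\le r^{-1/2}\|y\|_{L^2}+r^{1/2}\|ty\|_{L^2}\le Cr.\qquad\square$$

**Proof of Theorem 4.3.** Take $K$ and $\sigma$ from Lemma 4.2.

*Step 1: a norm with infinitely many rows.* Let $Z$ be the matrix with the row $KF$ stacked on $\theta I$, and put $\pi(t):=e^{\sigma t/2}\|Ze^{Ft}B\|_\infty$. For small $\theta>0$, there is a $\Gamma\in[1,C\log N]$ with $|KB|\le\Gamma$ and $\int_0^\infty\pi(t)\,dt\le\Gamma$. Define
$$d(t):=1-\frac1{2\Gamma}\int_0^t\pi(t')\,dt'\in[\tfrac12,1],\qquad W(x):=\sup_{t\ge0}\frac{e^{\sigma t/2}\|Ze^{Ft}x\|_\infty}{d(t)}.$$

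Consider (11) with $W(x(0))=1$, and let $h\le1/(8\Gamma)$. As long as $e^{\sigma t/2}|\varepsilon(t)|\le1/(2\Gamma)$ on $[0,h]$, variation of constants gives, for all $t\ge0$,
$$e^{\sigma(t+h)/2}\|Ze^{Ft}x(h)\|_\infty\le d(t+h)+\frac1{2\Gamma}\int_t^{t+h}\pi(t')\,dt'=d(t).$$
In other words,
$$W(x(h))\le e^{-\sigma h/2}W(x(0)).\tag{13}$$
The same holds at all earlier times. Hence $|KFx|\le1$ and $|\dot\varepsilon|\le3/2$ on $[0,h]$, which gives $e^{\sigma h/2}|\varepsilon(h)|\le1/(4\Gamma)$. By continuity, the assumed bound on $\varepsilon$ cannot fail before time $1/(8\Gamma)$. Thus (13) holds for all $h\le1/(8\Gamma)$.

*Step 2: selecting finitely many rows.* Use coordinates in which $\|x\|_2^2=\int_0^\infty\|Ze^{Ft}x\|_2^2\,dt$. Then $F+F^\top=-Z^\top Z$, so $\operatorname{tr}(Z^\top Z)=-2\operatorname{tr}F\le CN$. In a unitary Schur basis, the strictly upper triangular part of $F$ is that of $-Z^*Z$, and so has norm at most $CN$. Consequently, $\|F\|_2\le CN$.

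Expanding the exponential around the diagonal part, as in [15], gives a series that terminates after $N$ terms. It yields
$$\|e^{Ft}\|_2\le e^{-\sigma t}\sum_{k<N}\frac{(CNt)^k}{k!}\le e^{-\sigma t}(1+CNt)^N.$$

Let $W(x)=1$ and $y(t):=e^{\sigma t/2}Ze^{Ft}x$. Since $\|y\|_\infty\le1$ at all times, our choice of coordinates gives
$$e^{\sigma t/2}\|e^{Ft}x\|_2\le\sqrt{(N+1)/\sigma}\le2N.$$
Hence $\|\dot y\|_\infty\le CN^3$. Also, $\|y(t)\|_\infty\le CN^2e^{-t/(2N)}(1+CNt)^N\le1/4$ for $t\ge t_0$, where $t_0$ is a sufficiently large absolute multiple of $N^3$. The supremum defining $W(x)$ is therefore attained in $[0,t_0]$.

Take a grid in $[0,t_0]$, including both end points, on whose cells the increasing function $t-d(t)$ changes by at most $\Delta$. It needs at most $(t_0+1)/\Delta+2$ points. Let $V$ be obtained by restricting the supremum in $W$ to this grid. Then
$$(1-CN^3\Delta)W\le V\le W.$$
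If $\Delta$ is a sufficiently small absolute multiple of $\hbar_1/N^4$, this gives $W\le e^{\sigma\hbar_1/4}V$. By (13), $V$ satisfies (2) with rate $\sigma/4$ for $\hbar_1\le h\le1/(8\Gamma)$. Each grid point contributes $N+1$ rows, which makes at most $CN^8/\hbar_1$ rows in total. $\square$

**Proof of Theorem 5.1.** We may assume that $C_2\ge1$. For $h=1/(C_2\log N)$, Theorem 4.3 needs at most $C_2^2LN^8\log N\le m$ rows, which gives the lower bound.

For the upper bound, consider $\Sigma_N$ and any admissible $h\le1$. The grid contains $\tau:=\lfloor L/2\rfloor h/L\ge h/3$ and $2\tau$. Theorem 3.5 gives
$$N^{1-\gamma}\ge\log m\ge Ne^{-3C_1/h},$$
so $h\le3C_1/(\gamma\log N)$. $\square$
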